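# Fault Detection for Multiple Sensors Without Synchronization: Optimal Delay and a Critical Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

A failed sensor that reports plausible values must be caught by comparison with its neighbors, and the comparison needs streams that are aligned in time. This paper determines the optimal detection delay when every stream has its own unknown, drifting timing error. A sensor and $m\ge4$ neighbors observe a white Gaussian environment with pairwise correlation $\rho$. Writing $\gamma=m\rho^2$, we assume weak correlation, $m\rho\le1/8$, and timing errors of at most $M\le\min\{1/\gamma,2^m\}$ samples.

For rare faults and small false alarm probability $\alpha$, the optimal worst-case delay is $L^*|\log\alpha|$. Here $L^*$ is the first averaging time beyond $1/\gamma$ at which the clocks' worst-case Allan deviation is at most $\gamma$, capped at $M/\gamma$. The formula holds up to absolute constant factors in the delay and in $\gamma$, for every stability curve satisfying two monotonicity conditions. For a flat curve it gives a critical density, across which a constant factor more sensors reduces the delay by a factor of order $M$. The procedure uses one-hop data and tolerates the failure of half the neighbors, but requires an exhaustive search.

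## 1. Introduction

A group of sensors samples a common random environment. One of them may fail, after which its readings look normal but are unrelated to the environment. We wish to detect the failure from the loss of correlation with the other sensors.

Rajagopal, Nguyen, Ergen and Varaiya [13] cast this as a change point problem. They argued that many weakly correlated neighbors can be combined into a reliable test, and derived a tradeoff between node density and delay. They treated synchronization as a preliminary step, performed on each link by maximizing a cross correlation.

That step is in doubt exactly when the correlation is weak. A weak correlation needs a long average, during which the lag moves. On a freeway, for example, the lag between two stations includes a travel time, which changes with traffic and which no clock protocol removes. We use the word *clock* for the total timing error of a stream, whatever its source.

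So the network must align itself with the same weak evidence that it uses for diagnosis, and no sensor can serve as a reference. We show that the outcome depends on comparing the pooled information $m\rho^2$ with the Allan deviation [1], the usual measure of clock instability. In the regime of Section 3, there are three consequences.

- If timing errors grow like the square root of time, there is a range of densities in which the delay falls as $m^{-2}$.
- If the Allan deviation is a constant $a_0$, there is a critical density of order $a_0/\rho^2$. Below it, tracking the clocks gains only a constant factor. Above it, the network is within a constant factor of a synchronized one.
- If only the long-run root mean square skew $\varepsilon$ is bounded, the loss relative to a synchronized network is $\exp(\Theta((\varepsilon/m\rho^2)^2))$, capped at $M$.

Section 2 reviews related work and Section 3 gives the model. Section 4 states the main theorems and analyzes the procedure. Section 5 proves a lower bound for all procedures. Section 6 selects time scales and completes the proofs. Section 7 derives the density tradeoffs.

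## 2. Related Work

The Bayesian theory of a single change is developed in [18]. Interacting faults are studied in [13], [14] and [2]. Their guarantees take the distributions of the link observations as known, so they do not account for the cost of alignment.

An unknown lag between two streams is a hidden path in the plane of time and shift. Detection of one hidden path is studied in [3] and [5]. The alignment of two sequences is related to directed polymers in [8] and [10]. Multireference alignment [12] has many noisy copies of a signal, each with one constant shift. Our problem has many unknown paths, observed only through one another. To our knowledge, its optimal delay and its critical density have not been determined before.

Several ingredients come from elsewhere. Fitting one delay per station to all links at once is the idea of global fringe fitting in radio astronomy [16]. Bounding a second moment by the collisions of a multiscale random path follows [3], which uses paths from [9]. An analogous collision problem for many planar walks appears in [6]. Our comparison of two divergences combines [17] with a coupling estimate of the kind in [4], and the choice of a good scale in Section 6 is a square function argument in the spirit of [7].

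The main new ingredient is Lemma 3. Adding up one contribution per time scale would lose a factor $\log M$ in the critical density. The lemma avoids this loss by following triples of sensors as well as pairs.

## 3. Problem statement

### 3.1. Set-up and underlying assumptions

Sensor $u$ is under test, and its neighbors are $1,\dots,m$. The environment is a Gaussian white noise $W$ on $\mathbb R$.

Each sensor $v$ has an unknown *clock* $\delta_v:\mathbb R\to[-M,M]$, with Lipschitz constant at most $1/2$. Put $\phi_v(t)=t+\delta_v(t)$. Sample $t=1,2,\dots$ covers the interval $J_{v,t}=(\phi_v(t-1),\phi_v(t)]$, whose length is in $[1/2,3/2]$. The sample covering environment time $s$ has index $t_v(s)=\lceil\phi_v^{-1}(s)\rceil$.

Let $Z_t(v)=W(J_{v,t})/\sqrt{|J_{v,t}|}$. If $v$ fails at time $\lambda_v$, it reports

$$
X_t(v)=\begin{cases}\sqrt\rho\,Z_t(v)+\sqrt{1-\rho}\,N_t(v),&t<\lambda_v,\\ N_t(v),&t\ge\lambda_v,\end{cases}
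$$

where the $N_t(v)$ are independent standard normals, independent of $W$. Each stream by itself is i.i.d. standard normal, whatever its clock and failure time.

Throughout, we assume

$$
\gamma=m\rho^2,\qquad m\ge4,\qquad 0<m\rho\le\tfrac18,\qquad 1\le M\le\min\{1/\gamma,\,2^m\}.\tag{1}
$$

With synchronized streams, the squared multiple correlation between $u$ and its neighbors is $m\rho^2/(1+(m-1)\rho)$. Thus (1) describes the range where this quantity is of order $\gamma$ and has not yet saturated.

The letters $c,C$ denote positive absolute constants that may change from line to line. Numbered constants are fixed.

### 3.2. Performance metrics

The failure time $\lambda=\lambda_u$ is independent of the environment and the noise, with $\mathbb P(\lambda>t)=e^{-dt}$ for integers $t\ge0$, where $0<d\le1$.

Given a class $\mathcal C$ of clocks, a *scenario* assigns a clock in $\mathcal C$ to every sensor and a deterministic failure time to every neighbor. At least half the neighbors never fail. A *procedure* is a stopping time $\nu$ which at time $t$ uses the samples of all $m+1$ sensors with index at most $t$.

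*Definition 1 (**Probability of false alarm**):* $\mathrm{PFA}(\nu)$ is the supremum over scenarios of $\mathbb P(\nu<\lambda)$.

*Definition 2 (**Detection delay**):* $D(\nu)$ is the supremum over scenarios of $\mathbb E(\nu-\lambda)^+$. The optimal delay is

$$D^*(\mathcal C)=\inf\{D(\nu):\mathrm{PFA}(\nu)\le\alpha\}.$$

### 3.3. Clock behavior model

Let $\omega:(0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(L)/L^2$ nonincreasing. Such a function is continuous. The class $\mathcal C_\omega$ consists of the clocks with

$$|\delta(t+L)-2\delta(t)+\delta(t-L)|\le\omega(L)\quad\text{for all }t\text{ and all }L>0.$$

The *stability curve* $a(L)=\omega(L)/L$ is a worst-case version of the Allan deviation at averaging time $L$. With $\inf\emptyset=\infty$, define

$$L^*(x)=\min\Big\{\frac Mx,\ \inf\{L\ge1/x:\ a(L)\le x\}\Big\}.\tag{2}$$

This function is nonincreasing in $x$.

We also consider the class $\mathcal C_{\varepsilon,T_0}$ of clocks with $\int_I\delta'(t)^2dt\le\varepsilon^2|I|$ for every interval $I$ of length at least $T_0$.

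### 3.4. Correlation scores

Time is divided into windows $I=((j-1)T,jT]$, with $T$ an integer. For trial time maps $f,g$ and a tolerance $b$, the link score is

$$S_{v,v'}(f,g;b)=\sum_{t,t'\in I\cap\mathbb Z}\mathbf 1\{|f(t)-g(t')|\le b\}\,X_t(v)X_{t'}(v').$$

The *agreement* $A_{v,v'}(f,g;b)$ is the measure of the set of $s$ for which $t_v(s)$ and $t_{v'}(s)$ lie in $I$, precede the failures of their respective sensors, and satisfy $|f(t_v(s))-g(t_{v'}(s))|\le b$.

Working samples of distinct sensors, with intervals $J,J'$, have covariance $\rho|J\cap J'|/\sqrt{|J||J'|}$. Hence, for fixed $f,g$,

$$\tfrac23\rho A_{v,v'}\le\mathbb E S_{v,v'}\le2\rho A_{v,v'}.\tag{3}$$

## 4. Multiple Sensor Online Detection

### 4.1. Optimal delay

*Theorem 4.1:* There are absolute constants $c,C$ such that, under (1), for every $\omega$ as in Section 3.3 and every $\alpha\le c/M$,

$$\frac{c\,|\log\alpha|}{1/L^*(C\gamma)+d}\ \le\ D^*(\mathcal C_\omega)\ \le\ C\,L^*(c\gamma)\log\frac M{\alpha d}.$$

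*Theorem 4.2:* Put $\Phi_z=\min\{M,\exp(z\varepsilon^2/\gamma^2)\}$. Under (1), for $T_0\ge M/\gamma$ and $\alpha\le c/M$,

$$\frac{c\,|\log\alpha|}{\gamma/\Phi_c+d}\ \le\ D^*(\mathcal C_{\varepsilon,T_0})\ \le\ C\Big(T_0+\frac{\Phi_C}{\gamma}\log\frac M{\alpha d}\Big).$$

The upper bound holds for every $T_0\ge1$.

### 4.2. Detection with joint alignment

Fix $\eta=1/4000$ and an absolute constant $c_0\le\eta$, to be chosen small. A *time scale* is a number $L\ge1/(c_0\gamma)$. With it we associate

$$h=c_0\gamma L\ge1,\qquad b=5h/\sqrt\eta,\qquad\tau=T/L.$$

The number $h$ is the resolution at which the clocks are tracked.

*Definition 3:* A clock $\delta$ is *$L$-regular* in a window $I$ if there is a function $g$, with absolutely continuous derivative, such that $|g|\le M$, $|g'|\le1/2$ and

$$\int_I\big(|\delta-g|^2+L^4|g''|^2\big)\le h^2T.$$

*Lemma 1:* Suppose $\tau\ge\log(5M)$. For each window $I$ there is a family $\mathcal F_L$ of at most $e^{12\tau}$ continuous piecewise linear maps $\mathbb R\to\mathbb R$, with slopes in $[1/4,2]$, with the following property. If $\delta_v$ is $L$-regular, some $f_v\in\mathcal F_L$ satisfies

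$$|f_v(t_v(s))-s|\le b\tag{4}$$

for all $s\in\phi_v(I)$ outside a set of measure $2\eta T$.

*Proof:* Divide $I$ into $n=\lceil\tau\rceil\le2\tau$ cells of equal length $\ell\in[L/2,L]$. Round $g$ at the cell endpoints to the nearest multiple of $h$. Let $p$ interpolate these values linearly and be constant on each side of $I$. Put $f_v(t)=t+p(t)$. Its slopes lie in $[1/4,2]$, since $h/\ell\le1/4$.

The absolute second differences of $g$ at the interior endpoints sum to at most $2\ell\int_I|g''|\le2hn$. After rounding they are multiples of $h$ and sum to at most $4hn$. So the signed second differences have at most $2^n\binom{5n}{n}\le2^{6n}$ possibilities. The first two endpoint values have at most $(5M)^2$. This gives at most $e^{12\tau}$ maps.

Linear interpolation of $g$ has $L^2(I)$ error at most $\ell^2\|g''\|_2$. Thus $\|f_v-\phi_v\|_{L^2(I)}\le3h\sqrt T$. By Chebyshev's inequality, $|f_v-\phi_v|\le3h/\sqrt\eta$ outside a subset of $I$ of measure $\eta T$. The image of that subset under $\phi_v$ has measure at most $2\eta T$. Replacing $t$ by $\lceil t\rceil$ changes $f_v(t)$ by at most 2, which gives (4). ∎

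The neighbors can at best be aligned up to a common distortion of time. The procedure in Table I therefore matches $u$ to them using compositions of three maps.

> **Fault detection with joint alignment.** The inputs are a finite set $\mathcal L$ of time scales and a window length $T$. At the end of each window, sensor $u$ collects its neighbors' samples and performs (a) and (b) for each $L\in\mathcal L$.
>
> (a) *Align the neighbors:* Choose $\hat f_1,\dots,\hat f_m\in\mathcal F_L$ to maximize $\sum_{1\le v<v'\le m}S_{v,v'}(\hat f_v,\hat f_{v'};2b)$, breaking ties by a fixed rule.
>
> (b) *Check the sensor:* Scale $L$ *passes* if some $\psi=f\circ g^{-1}\circ k$, with $f,g,k\in\mathcal F_L$, satisfies $\sum_{v=1}^mS_{u,v}(\psi,\hat f_v;18b)\ge\rho mT/1000$.
>
> (c) *Decide:* If no scale passes, declare $u$ failed.

TABLE I. The procedure at sensor $u$. Every sensor can run its own copy.

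### 4.3. Performance Analysis

*Theorem 4.3:* Assume (1), $\alpha\le1/2$ and

$$T\ge(\max\mathcal L)\log\frac{7|\mathcal L|M}{\alpha d}.$$

Suppose that in every scenario and window there is an $L\in\mathcal L$ for which the clock of $u$, and those of all but at most $\eta m$ neighbors, are $L$-regular. Then the procedure has $\mathrm{PFA}\le\alpha$ and $D\le4T$.

*Proof:* Fix a window and a scale. Note that $h\tau=c_0\gamma T$ and $M\le\eta T$.

*Step 1: uniform deviations.* We use the Hanson–Wright inequalities [15]. For a centered Gaussian vector $\xi$ with covariance norm at most 3 and a matrix $B$, the bounds

$$|\xi^{\mathsf T}B\xi-\mathbb E\,\xi^{\mathsf T}B\xi|\le C(\|B\|_F\sqrt x+\|B\|x),\qquad\|B\xi\|\le C(\|B\|_F+\|B\|\sqrt x)$$

fail with probability at most $2e^{-x}$ and $e^{-x}$, respectively. The neighbors' samples have covariance norm at most $1+m\rho\le2$. Adjoining $Z(u)$ raises this to at most 3.

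There are at most $e^{12(m+3)\tau}\le e^{21m\tau}$ choices of all the maps in (a) and (b). We take $x=22m\tau$, so the next three bounds hold for all choices at once.

The sum in (a) is a quadratic form in $mT$ variables. Its matrix has entries 0 and 1, with at most $Cmh$ ones in each row and column. Its deviation from its mean is therefore at most

$$C\big(m\sqrt{Th\,m\tau}+m^2h\tau\big)\le C\sqrt{c_0}\,\rho m^2T.\tag{5}$$

The sum in (b) is $\langle X(u),Y\rangle$, where $Y$ is a matrix $B$ applied to the neighbors' samples. The slopes of $\psi$ are at least $1/32$. So $B$ has $T$ rows, at most $Cmh$ ones per row, and at most $Ch$ per column. Hence $\|B\|_F\le C\sqrt{mTh}$ and $\|B\|\le Ch\sqrt m$. Using $m\rho\le1$, the deviation of $\sqrt\rho\,\langle Z(u),Y\rangle$ from its mean is at most

$$C\sqrt\rho\,\big(m\sqrt{Th\tau}+m^{3/2}h\tau\big)\le C\sqrt{c_0}\,\rho mT.\tag{6}$$

Also, $\|Y\|\le C(\sqrt{mTh}+mh\sqrt\tau)\le C\sqrt{mTh}$.

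Now condition on the neighbors' samples. This fixes the $\hat f_v$ and leaves $N(u)$ standard normal. Only $e^{36\tau}$ choices of $\psi$ remain. Except with probability $2e^{-\tau}$, all of them satisfy

$$|\langle N(u),Y\rangle|\le\sqrt{74\tau}\,\|Y\|\le C\sqrt{c_0}\,\rho mT.\tag{7}$$

Choose $c_0$ so that (5) is at most $\rho m^2T/288$, and (6) and (7) are each at most $\rho mT/2000$. The total failure probability is at most $7e^{-\tau}$. So the bounds hold at every scale with probability at least $1-\alpha d$. Call such a window *good*.

*Step 2: a working sensor passes.* Suppose the window is good and $u$ works throughout it. Take the scale in the hypothesis, and let $f_v$ be given by Lemma 1 for each regular sensor.

At least $\max\{2,m/3\}$ neighbors are regular and never fail. They form at least $m^2/36$ pairs, each with $A_{v,v'}(f_v,f_{v'};2b)\ge T-2M-4\eta T\ge3T/4$. By (3), some choice in (a) has mean at least $\rho m^2T/72$. By (5), the mean evaluated at the maximizer is at least $\rho m^2T/144$. Applying (3) again and summing over ordered pairs,

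$$\sum_{v\ne v'}A_{v,v'}(\hat f_v,\hat f_{v'};2b)\ge m^2T/144.$$

Pairs whose first member is not regular contribute at most $2\eta m^2T$. So some regular neighbor $w$ has

$$\sum_{v\ne w}A_{w,v}(\hat f_w,\hat f_v;2b)\ge mT/160.$$

Put $\psi=\hat f_w\circ f_w^{-1}\circ f_u$. Outside a subset of $\phi_w(I)$ of measure $4M+4\eta T\le T/500$, we have $s\in\phi_u(I)$, and (4) holds for both $u$ and $w$. Since $\hat f_w\circ f_w^{-1}$ is 8-Lipschitz, such $s$ satisfy

$$|\psi(t_u(s))-\hat f_w(t_w(s))|\le16b.$$

It follows that $\sum_vA_{u,v}(\psi,\hat f_v;18b)\ge mT(1/160-1/500)\ge mT/240$. By (3), (6) and (7), the sum in (b) is at least $\rho mT(1/360-1/1000)$. The scale passes.

*Step 3: false alarm and delay.* Step 2 gives $\mathrm{PFA}\le\alpha d\sum_{j\ge1}e^{-djT}\le\alpha$.

In a window entirely after the failure, $X(u)=N(u)$. If the window is good, (7) shows that no scale passes. The first such window ends before $\lambda+2T$. Given $\lambda$, alternate windows are independent because $2M\le T$, and each is good with probability at least $1/2$. Hence $D\le4T$. ∎

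## 5. A Lower Bound for All Procedures

We give the sensors independent random clocks and let no neighbor fail.

### 5.1. Random clocks

Let $c_1\le10^{-8}$ be a small absolute constant. Put $L_0=\lfloor c_1/\gamma\rfloor$ and $L_k=2^kL_0$. Choose $\gamma_0$ so that $\gamma\le\gamma_0$ implies $L_0\ge c_1/(2\gamma)$ and $\pi\log_2(1/\gamma)\le L_0/2$. An integer $K$ is *allowed* if $K=0$, or if $\gamma\le\gamma_0$ and $1\le K\le\log_2M$.

For $K=0$, take $\delta_v=0$ and period $P=1$. For $K\ge1$, take $P=KL_K$ and define on $[0,P]$

$$\delta_v=\sum_{k=0}^{K-1}\zeta_{v,k},\qquad\zeta_{v,k}(t)=2^k\sum_{i=1}^{P/L_k-1}U_{v,k,i}\,\chi(t/L_k-i).\tag{8}$$

The $U_{v,k,i}$ are independent and uniform on $[-1,1]$. The bump $\chi(x)$ equals $\cos^2(\pi x/2)$ on $[-1,1]$ and zero elsewhere, so its integer translates sum to one. Later periods use independent copies, and $\delta_v=0$ at negative times.

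Each $\phi_v$ fixes the multiples of $P$, so the data in different periods are independent.

*Lemma 2:* For allowed $K\ge1$, every realization of (8) is a clock. Its second differences at spacing $L$ are bounded by

$$C_1\min\{(L/L_0)^2,\ L/L_0,\ 2^K\}.\tag{9}$$

Its mean square skew on every interval of length at least $L_K$ is at most $C_1K/L_0^2$. Here $C_1\ge1$ is absolute.

*Proof:* Dropping $v$, we have $|\zeta_k|\le2^k$, $|\zeta_k'|\le\pi/L_0$ and, almost everywhere, $|\zeta_k''|\le C/(L_0L_k)$. Thus $|\delta|\le M$ and $|\delta'|\le\pi K/L_0\le1/2$.

The second difference of $\zeta_k$ is at most $C2^k\min\{1,(L/L_k)^2\}$. Summing over $k$ gives (9). For $j\le k$ and $|I|\ge L_k$, integration by parts gives $|\int_I\zeta_j'\zeta_k'|\le C|I|2^{j-k}/L_0^2$. Summing over $j,k$ gives the last claim. ∎

### 5.2. Collisions of many clocks

*Lemma 3:* Let $K\ge1$ be allowed, and draw $n\ge K$ independent clocks from (8). Let $\bar t_1(s),\dots,\bar t_n(s)$ be the sample index functions of any $n$ fixed realizations of (8). If $\beta>0$ and $\beta nL_0\le10^{-6}$, then

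$$\log\mathbb E\exp\Big(\beta\int_0^P\sum_{v\ne v'}\mathbf 1\{|\phi_v(\bar t_v(s))-\phi_{v'}(\bar t_{v'}(s))|\le2\}\,ds\Big)\le1008\,\beta n^2P2^{-K}.$$

*Proof:* We average out the levels from fine to coarse. Let $\mathcal G_k$ be generated by the variables at levels $k$ and above, and put

$$y_v^k(s)=\bar t_v(s)+\sum_{j\ge k}\zeta_{v,j}(\bar t_v(s)),\qquad0\le k\le K.$$

Call $v,v'$ *$k$-near* at $s$ if $|y_v^k(s)-y_{v'}^k(s)|\le2^{k+1}$. Since $|\zeta_{v,k}|\le2^k$, sensors that are $k$-near are also $(k+1)$-near. Let $R_v^k(s)$ count the other sensors that are $k$-near $v$, and define

$$w_k(s)=\mathbb E\Big[\sum_v\Big(\beta R_v^0(s)+\frac\beta n\sum_{j=1}^k2^{-j}R_v^j(s)^2\Big)\,\Big|\,\mathcal G_k\Big].$$

The exponent in the lemma is $\int_0^Pw_0$.

Let $\Omega_{-1}=[0,P]$ and $\Omega_k=[3L_k,P-3L_k]$, possibly empty. For $s\in\Omega_k$, every $\bar t_v(s)$ lies in $[L_k,P-L_k]$. Some bump at level $k$ therefore has value at least $1/2$ there.

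*Step 1: pairs and triples.* Fix $s\in\Omega_{k-1}$. For $j<k$, conditionally on $\mathcal G_k$, the $y_v^j(s)$ are independent across sensors. The bump at level $k-1$ gives each a density bounded by $2^{1-k}$.

So $v'$ is $j$-near $v$ with conditional probability at most $8\cdot2^{j-k}$. Conditioning also on $y_v^j(s)$, two distinct sensors $v',v''$ are both $j$-near $v$ with probability at most $64\cdot4^{j-k}$. Both bounds are trivial for $j=k$.

Expand the squares in $w_k(s)$ into terms indexed by ordered pairs $(v,v')$ and ordered triples $(v,v',v'')$ of distinct sensors. Since $k\le n$, a pair term is at most

$$8\cdot2^{-k}(\beta+\beta k/n)\le16\beta2^{-k}.$$

A triple term is at most

$$\frac\beta n\sum_{j=1}^k2^{-j}\cdot64\cdot4^{j-k}\le\frac{128\beta}n2^{-k}.$$

This sum is geometric, which is why no factor $K$ is lost. In particular,

$$w_k(s)\le144\,\beta n^22^{-k}\quad\text{on }\Omega_{k-1}.\tag{10}$$

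Each term is nonnegative and depends only on the variables of its own sensors. For $k<K$, it vanishes unless its first sensor is $(k+1)$-near the others. A given sensor $v$ therefore occurs in at most $2R_v^{k+1}(s)$ nonzero pair terms and $3nR_v^{k+1}(s)$ nonzero triple terms. Whatever the values at level $k$, the terms involving $v$ sum to at most

$$416\,\beta2^{-k}R_v^{k+1}(s).\tag{11}$$

*Step 2: averaging one level.* We use McDiarmid's inequality [11]: if changing the $i$th of several independent variables changes $F$ by at most $\Delta_i$, then $\mathbb Ee^F\le\exp(\mathbb EF+\frac18\sum_i\Delta_i^2)$.

Condition on $\mathcal G_{k+1}$ and take $F=\int_{\Omega_k}w_k$. The variable $U_{v,k,i}$ affects only times $s$ in a set $B_{v,i}$ of measure at most $3L_k$. For fixed $v$, each $s$ lies in at most two of these sets. By (11), we may take

$$\Delta_{v,i}=416\,\beta2^{-k}\int_{\Omega_k\cap B_{v,i}}R_v^{k+1}.$$

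The Cauchy–Schwarz inequality and $\beta nL_0\le10^{-6}$ give

$$\frac18\sum_{v,i}\Delta_{v,i}^2\le\frac{6\cdot416^2}8\beta^2L_02^{-k}\int_{\Omega_k}\sum_v(R_v^{k+1})^2\le\frac\beta n2^{-k-1}\int_{\Omega_k}\sum_v(R_v^{k+1})^2.$$

The right side is exactly the integral of the new term in $w_{k+1}$. Hence

$$\mathbb E\Big[\exp\int_{\Omega_k}w_k\,\Big|\,\mathcal G_{k+1}\Big]\le\exp\int_{\Omega_k}w_{k+1}.\tag{12}$$

*Step 3: iteration.* The set $\Omega_{k-1}\setminus\Omega_k$ has measure at most $6L_k$. By (10), the integral of $w_k$ over it is at most $864\beta n^2L_0$. Alternate this bound with (12) for $k=0,\dots,K-1$, and finish with (10) for $k=K$. The total is at most

$$864\beta n^2KL_0+144\beta n^2P2^{-K}.$$

Since $KL_0=P2^{-K}$, the lemma follows. ∎

### 5.3. Information about one fault

Write $\mathrm{KL}$ for Kullback–Leibler divergence. Let $\mathbb P_k$ be the law of the data when $\lambda=k$, averaged over the random clocks. Let $\mathbb P_\infty$ be the corresponding law without a failure.

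*Lemma 4:* For allowed $K$ and every $k$, the divergence $\mathrm{KL}(\mathbb P_k\|\mathbb P_\infty)$ restricted to any one period is at most $\mathcal I=C_2\gamma P2^{-K}$. The constant $C_2$ does not depend on $c_1$.

*Proof:* *Step 1: a larger network.* Consider one period of $n=2m$ working sensors with correlation $2\rho$. Denote their streams by $\tilde X(1),\dots,\tilde X(n)$.

Given the clocks, the covariance is $\mathrm{Id}+2\rho H$, where $H+\mathrm{Id}$ is the Gram matrix of the normalized indicators of the $J_{v,t}$. The indicators of one sensor are orthonormal. So $H$ has zero diagonal blocks and spectrum in $[-1,n-1]$. In particular, $\|2\rho H\|\le1/2$.

Let $Q$ be the standard normal law and $\Lambda_H$ the density of the data relative to $Q$. For a second set of clocks, with matrix $\bar H$, Gaussian integration gives

$$\mathbb E_Q\Lambda_H\Lambda_{\bar H}=\det(\mathrm{Id}-4\rho^2H\bar H)^{-1/2}.$$

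Put $O=\operatorname{tr}(H\bar H)\ge0$. The spectral bounds give $H^2\preceq(n-2)H+(n-1)\mathrm{Id}$, and likewise for $\bar H$. Both $H$ and $\bar H$ have trace zero, so

$$\|H\bar H\|_F^2=\operatorname{tr}(H^2\bar H^2)\le n^2O+n^3P.$$

For $|z|\le1/2$ we have $|\log(1-z)+z|\le|z|^2$. The squared moduli of the eigenvalues of a matrix sum to at most its squared Frobenius norm. Therefore

$$\log\mathbb E_Q\Lambda_H\Lambda_{\bar H}\le2\rho^2O+8\rho^4(n^2O+n^3P)\le4\rho^2O+64\gamma^2mP.\tag{13}$$

For $v\ne v'$, the entry of $\bar H$ at $((v,t),(v',t'))$ is at most $2|\bar J_{v,t}\cap\bar J_{v',t'}|$. The same entry of $H$ is at most $\mathbf 1\{|\phi_v(t)-\phi_{v'}(t')|\le2\}$. Thus $O$ is at most twice the integral in Lemma 3.

For $K\ge1$, that lemma applies with $\beta=8\rho^2$, since $K\le m$ by (1) and $\beta nL_0\le16c_1$. For $K=0$ we use $O\le n^2P$. Average the exponential of (13) over two independent sets of clocks. By Jensen's inequality and $\gamma\le1/M\le2^{-K}$,

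$$\mathrm{KL}(\operatorname{law}\tilde X\,\|\,Q)\le\log\mathbb E_Q(\mathbb E_H\Lambda_H)^2\le C\gamma mP2^{-K}.\tag{14}$$

*Step 2: the share of one sensor.* Each stream is standard normal, so the left side of (14) is a sum of mutual informations,

$$\sum_{j=2}^{2m}I\big(\tilde X(j);\tilde X(1),\dots,\tilde X(j-1)\big).$$

The streams are exchangeable, so the terms are nondecreasing in $j$. Keeping the last $m$ terms and relabeling sensor $m+1$ as $u$, we obtain

$$I\big(\tilde X(u);\tilde X(1),\dots,\tilde X(m)\big)\le C_2\gamma P2^{-K}.\tag{15}$$

*Step 3: reversing the divergence.* Let $\xi$ have law $\mu$, and let $\mu'$ be the law of $(\xi+N)/\sqrt2$, with $N$ an independent standard normal vector. This operation preserves $Q$. Couple $\mu$ and $Q$ optimally for the quadratic Wasserstein distance $W_2$. Joint convexity of the divergence gives the first inequality in

$$\mathrm{KL}(Q\|\mu')\le\tfrac12W_2(\mu,Q)^2\le\mathrm{KL}(\mu\|Q).\tag{16}$$

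The second is Talagrand's inequality [17].

Under $\mathbb P_\infty$, the data can be realized as $(\tilde X+N)/\sqrt2$. Let $\mathcal A$ index the samples of $u$ in this period at times at least $k$. Let $V$ collect the remaining data of the period.

The law of $V$ is the same under $\mathbb P_k$ and $\mathbb P_\infty$. Under $\mathbb P_k$, the vector $X_{\mathcal A}$ is standard normal and independent of $V$. Applying (16) conditionally on $V$ bounds the divergence on this period by $I(\tilde X_{\mathcal A};V)$.

By data processing, we may replace $V$ by the corresponding entries of $\tilde X$. Since $\tilde X_{\mathcal A}$ is independent of the other entries of $\tilde X(u)$, the chain rule bounds the result by (15). ∎

### 5.4. The delay bound

*Theorem 5.1:* Assume (1) and $\alpha\le c/M$. If $K$ is allowed and $\mathcal C$ contains every realization of the corresponding random clock, then

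$$D^*(\mathcal C)\ge\frac{c\,|\log\alpha|}{\gamma2^{-K}+d}.$$

*Proof:* Let $\mathrm{PFA}(\nu)\le\alpha$. For an integer $\ell\ge1$, put $E_k=\{k\le\nu<k+\ell\}$ and

$$p=\sum_k\mathbb P(\lambda=k)\mathbb P_k(E_k),\qquad q=\sum_k\mathbb P(\lambda=k)\mathbb P_\infty(E_k).$$

The false alarm bound also holds after averaging over clocks, so

$$q\le\sum_t\mathbb P_\infty(\nu=t)\,\mathbb P(\lambda>t-\ell)\le e^{d\ell}\alpha.$$

At most $\ell/P+2$ periods meet the samples $k,\dots,k+\ell-1$. Lemma 4, data processing and convexity give

$$p\log(1/q)-\log2\le(\ell/P+2)\mathcal I.$$

If $p\ge1/2$, it follows that

$$|\log\alpha|-4\mathcal I-2\log2\le\ell(2\mathcal I/P+d).$$

For $K\ge1$ we have $\mathcal I\le C_2c_1\log_2M$, and for $K=0$ we have $\mathcal I\le C_2$. Choose $c_1$, and the constant in $\alpha\le c/M$, so small that the left side is at least $|\log\alpha|/2$ and

$$\ell^*=\frac{|\log\alpha|}{2(2\mathcal I/P+d)}\ge2.$$

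An integer $\ell\in[\ell^*/2,\ell^*)$ then has $p<1/2$. So $\mathbb P(\nu\ge\lambda+\ell)\ge1/2-\alpha\ge1/4$. The delay averaged over clocks is at least $\ell^*/8$, and hence so is the worst-case delay. ∎

## 6. Time Scale Selection

For a clock $\delta$, define its triangular average

$$g_L(t)=\frac1L\int_{-L}^L\Big(1-\frac{|y|}L\Big)\delta(t+y)\,dy.$$

Then $|g_L|\le M$ and $|g_L'|\le1/2$. Moreover, $L^2g_L''$ is the second difference of $\delta$ at spacing $L$. By symmetry of the kernel, $|\delta-g_L|$ is at most half the supremum of the absolute second differences at spacings up to $L$.

### 6.1. Clocks with a stability curve

*Proof of Theorem 4.1:* For the upper bound, take $x=c_0\gamma/5$ and $L=L^*(x)\ge1/x$. Either $\omega(L)\le xL$ or $M=xL$. In both cases the second differences at spacings up to $L$ are at most $4xL$. Since $h=5xL$, every clock is $L$-regular with $g=g_L$. Apply Theorem 4.3 with $\mathcal L=\{L\}$.

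For the lower bound, take $x=2C_1\gamma/c_1$. If $\gamma>\gamma_0$, then $M\le1/\gamma_0$. In that case, or if $L^*(x)\le2L_0$, we have $L^*(x)\le C/\gamma$, and Theorem 5.1 with $K=0$ suffices.

Otherwise, let $K\ge1$ be the largest integer with $L_K<L^*(x)$. Since $xL_0\ge C_1\ge1$, we have $2^K\le M$, so $K$ is allowed. By (2),

$$\omega(L)>xL\ge C_1L/L_0\quad\text{for }L_0\le L\le L_K.$$

The monotonicity conditions then give $\omega(L)\ge C_1(L/L_0)^2$ for $L<L_0$, and $\omega(L)\ge C_12^K$ for $L>L_K$. By (9), every realization of (8) lies in $\mathcal C_\omega$. Finally, $\gamma2^{-K}\le c_1/L_K\le2c_1/L^*(x)$. Apply Theorem 5.1. ∎

### 6.2. Clocks with bounded mean square skew

*Proof of Theorem 4.2:* The single scale $5M/(c_0\gamma)$ gives the upper bound with $M$ in place of $\Phi_C$, as in Section 6.1.

For the other bound, take $\mathcal L=\{2^k/(c_0\gamma):0\le k<K\}$ and $T\ge T_0$. Fix a window, and replace each clock by the continuous function that agrees with it there and is constant on each side. Put

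$$e_v(L)=\frac1{TL^2}\int_{\mathbb R}\big(|\delta_v-g_{v,L}|^2+L^4|g_{v,L}''|^2\big).$$

At frequency $\xi$, the Fourier transforms of $\delta_v-g_{v,L}$ and $L^2g_{v,L}''$ are that of $\delta_v'$ times multipliers bounded by $CL\min\{L|\xi|,1/(L|\xi|)\}$. Plancherel's theorem and a geometric sum give $\sum_{L\in\mathcal L}e_v(L)\le C\varepsilon^2$. Some $L\in\mathcal L$ therefore satisfies

$$e_u(L)+\frac1m\sum_{v=1}^me_v(L)\le C\varepsilon^2/K.$$

Take $K=1+\lfloor C'\varepsilon^2/\gamma^2\rfloor$, with $C'$ so large that the right side is at most $\eta(c_0\gamma)^2$. By Markov's inequality, the hypothesis of Theorem 4.3 holds. We need this choice only when $2^{K-1}\le M$. Then $|\mathcal L|\le M$, and the upper bound follows.

For the lower bound, use $K=0$ if $\gamma>\gamma_0$, since $M$ is then bounded. Otherwise take

$$K=\min\{\lfloor\log_2M\rfloor,\ \lfloor\varepsilon^2L_0^2/C_1\rfloor\}.$$

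Then $L_K\le M/\gamma\le T_0$, so Lemma 2 places every realization in $\mathcal C_{\varepsilon,T_0}$. Also $2^K\ge\Phi_c/2$. Apply Theorem 5.1. ∎

## 7. Delay and density tradeoff

Assume (1), $d\le\gamma/M$ and $\alpha\le cd/M$. Theorem 4.1 becomes

$$cL^*(C\gamma)\le D^*/|\log\alpha|\le CL^*(c\gamma).$$

Write $\asymp$ for equality up to absolute constant factors. For synchronized sensors, the upper bound with $\omega=0$ and Theorem 5.1 with $K=0$ give $D^*\asymp|\log\alpha|/(m\rho^2)$. This is the inverse dependence on density found in [13].

**Diffusive timing errors.** If $a(L)=\sigma/\sqrt L$, then

$$\frac{D^*}{|\log\alpha|}\asymp\min\Big\{\frac M{m\rho^2},\ \max\Big\{\frac1{m\rho^2},\ \frac{\sigma^2}{m^2\rho^4}\Big\}\Big\}.$$

In the middle range, each added sensor supplies evidence and also improves the alignment. The delay falls quadratically with density.

**A stability floor.** If $a(L)=a_0$, the shape associated with flicker frequency noise, put $m^*=a_0/\rho^2$. Then

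$$\frac{D^*}{|\log\alpha|}\asymp\begin{cases}M/(m\rho^2),&m\le c\,m^*,\\ 1/(m\rho^2),&m\ge C\,m^*.\end{cases}$$

The constants do not depend on $M$. The drop can be arbitrarily large: for any $M$, both sides of the transition satisfy (1) if $m^*$ is a large enough multiple of $\log(2M)$ and $\rho$ is small enough.

**A skew bound alone.** Put $m^*=\varepsilon/\rho^2$ and assume $T_0\ge M/\gamma$. As $\alpha\to0$, Theorem 4.2 shows that the ratio of the delay to the synchronized delay lies between

$$c\min\{M,e^{c(m^*/m)^2}\}\qquad\text{and}\qquad C\min\{M,e^{C(m^*/m)^2}\}.$$

## 8. Discussion and Conclusions

Under (1), we determined the optimal delay for detecting a plausible-valued fault when all sensors have unknown drifting clocks. The analysis works with the raw samples and does not assume independent link scores. The averaging time should be chosen where the stability curve meets $m\rho^2$. If the curve stays above a large enough constant multiple of that level, no procedure does essentially better than working at the resolution $M$ known in advance.

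Several questions remain. The alignment step is an exhaustive search, exponential in $m$, and we do not know whether an efficient procedure attains the same delay. The critical density is located only up to a constant factor, and we have not treated parameters outside (1). Finally, if the skew is bounded by $\varepsilon$ at every instant, the upper bound of Theorem 4.2 still applies, but construction (8) gives only an exponent of order $\varepsilon/\gamma$ in the lower bound. The correct power for that class is open.
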